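# A Poincaré–Hopf Theorem for Clarke Regular Domains and Unbranched Regular Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium theorems under Clarke's tangency condition usually require a Lipschitz-type property of the underlying set. We show that regularity can replace it for compact topological $n$-manifolds with boundary in $\mathbb R^n$. On such a Clarke regular set, every continuous tangent field has a zero if and only if some component has nonzero Euler characteristic. More generally, suppose that a compact regular set is a $C^1$ manifold near each point where its tangent cone is linear. Then the same criterion holds with the components of the set of those points. We also characterize the continuous regular functions on $\mathbb R^n$ by a smooth approximation property.

## 1 Introduction

To each point $x$ of a closed set $S\subset\mathbb R^n$, Clarke attached a convex tangent cone $T(S;x)$ and its polar $N(S;x)$ (see [6]). Two hypotheses recur in the resulting theory. One is Rockafellar's directional Lipschitz property [18], called the epi-Lipschitzian property in the case of sets. The other is regularity, which asks that $T(S;x)$ be the contingent cone. Bounkhel and Thibault [3] studied the two together. They showed that the first makes the Clarke subdifferential closed and that, in its presence, regularity essentially amounts to closedness of the Hadamard subdifferential.

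In $\mathbb R^n$ either hypothesis alone gives $N(S;\cdot)$ a closed graph and convex values, which is what fixed point arguments need. It is therefore natural to ask whether regularity can replace the Lipschitz hypothesis in existence theorems. The model problem, for a compact set $S$ and a continuous map $F\colon S\to\mathbb R^n$, is to find $x\in S$ with
$$(\star)\qquad F(x)\in N(S;x).$$

For convex $S$ this is classical (see [5]). Epi-Lipschitzian sets were treated by Cornet [9] and by Clarke, Ledyaev and Stern [7]. Cornet and Czarnecki approximated such sets by smooth domains with control of the normals [10], and showed that the Euler characteristics of the components decide the question [11]. Plaskacz [17] treated proximate retracts. Ben-El-Mechaiekh and Kryszewski [1] covered both classes with the $\mathcal L$-retracts, that is, the sets having a neighbourhood retraction $R$ with $|R(y)-y|\le L\,d(y,S)$. Related results [12], [13] assume that the Clarke subgradients of the distance function, or of another defining function, stay away from zero outside and near $S$.

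Regularity is a pointwise condition and implies neither the retraction estimate nor the estimate on the distance function (Example 5.1). It can also fail to give equilibria on a topological disc in $\mathbb R^3$ (Example 4.1). We prove the following.

* If a compact regular set in $\mathbb R^n$ is a topological $n$-manifold with boundary, then $(\star)$ is solvable for every $F$ exactly when some component has nonzero Euler characteristic. Such a set is exhausted by smooth domains whose normal cones converge to its own (Theorem 5.1).
* Suppose that a compact regular set is *unbranched*: it is a $C^1$ manifold near each point where its tangent cone is linear. Then the criterion holds with the Euler characteristics of the components of the set of those points, in place of those of $S$ (Theorem 4.1).
* For a continuous regular function $f\colon\mathbb R^n\to\mathbb R$ there are smooth functions $f_k$, converging locally uniformly to $f$, with
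$$(\star\star)\qquad \operatorname{gph}\nabla f_k\longrightarrow\operatorname{gph}\partial^Hf$$
(Theorem 6.1). For locally Lipschitzian functions and the Clarke subdifferential, such approximations are due to Czarnecki and Rifford [14].

The passage from smooth approximation to equilibria follows Cornet and Czarnecki. The new difficulty is that normal cones may contain lines, so that nearby normals can cancel when averaged. We avoid this by using only vectors that are at once tangent and inward normal. The argument is finite dimensional. For branched sets we obtain only a sufficient condition, and we show that topology alone cannot give a criterion.

Section 2 fixes notation and recalls known results. Section 3 constructs a barrier function. Section 4 treats unbranched sets. Section 5 shows that regular domains are unbranched, and Section 6 deals with functions.

## 2 Preliminaries

We write $B(x,r)$ for the open Euclidean ball and $d(y,A)$ for the distance from $y$ to $A$. Sets converge in the sense of Painlevé and Kuratowski.

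Let $S\subset\mathbb R^n$ be nonempty and closed, and let $x\in S$. The contingent cone $K(S;x)$ consists of the limits of $(x_k-x)/t_k$ with $x_k\in S$ and $t_k\downarrow0$. A vector $v$ belongs to $T(S;x)$ if, whenever $x_k\to x$ in $S$ and $t_k\downarrow 0$, there are $v_k\to v$ with $x_k+t_kv_k\in S$. The polars of these cones are the Fréchet normal cone $N^F(S;x)$ and the Clarke normal cone $N(S;x)$. Thus $v\in N^F(S;x)$ means that $\langle v,y-x\rangle\le o(|y-x|)$ for $y\in S$. We write $T(x)$ and $N(x)$ when $S$ is understood.

The set $S$ is *regular* if $T(S;x)=K(S;x)$ for all $x\in S$. A *tangent field* on $S$ is a continuous map $V\colon S\to\mathbb R^n$ with $V(x)\in T(x)$ for all $x$.

A continuous function $f$ is H-directionally regular at every point, in the sense of [3], exactly when $\operatorname{epi}f$ is regular. We then call $f$ *regular*. With $z=(x,f(x))$, put
$$\partial^Hf(x)=\{v:(v,-1)\in N^F(\operatorname{epi}f;z)\},\qquad \partial^\infty f(x)=\{v:(v,0)\in N(\operatorname{epi}f;z)\}.$$
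Replacing $N^F$ by $N$ in the first formula gives the Clarke subdifferential $\partial^Cf(x)$.

**Definition 2.1** Let $S$ be regular. Its *edge* $E$ is the set of $x\in S$ at which $T(x)$ is not a linear subspace, and $S^\circ:=S\setminus E$. A *sheet* of $S$ is a relatively open subset that is a $C^1$ submanifold of $\mathbb R^n$, possibly with components of different dimensions. The set $S$ is *unbranched* if $S^\circ$ is a sheet.

At a point $y$ of a sheet, $T(y)$ is the tangent space of the sheet. Gradients of functions on a sheet are taken in this space.

**Definition 2.2** A *domain* is a closed subset of $\mathbb R^n$ that is a topological $n$-manifold with boundary.

By invariance of domain, the manifold interior of a domain $S$ is $\operatorname{int}S$. Hence $\operatorname{int}S$ is dense in $S$ and its inclusion is a homotopy equivalence. Moreover, each boundary point has a base of neighbourhoods in $S$ whose traces on $\operatorname{int}S$ are contractible.

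We shall use Michael's selection theorem [16] and the following two results.

***Proposition 2.1* (see [19, 6.18 and 6.29])**

(i) *A closed set $S$ is regular if and only if $N^F(S;\cdot)$ has closed graph. In that case $N=N^F$ and $T$ is lower semicontinuous on $S$.*

(ii) *If closed sets $S_k$ converge to $S$, every point of the closure of $\operatorname{gph}N^F(S;\cdot)$ is the limit of a sequence $(x_k,v_k)$ with $v_k\in N^F(S_k;x_k)$.*

***Theorem 2.1* (Poincaré and Hopf; see [15, Chapter 5])** *Let $M\subset\mathbb R^n$ be a compact connected $C^1$ manifold with possibly empty boundary. Let $V$ be a continuous section of its tangent bundle that is nowhere on $\partial M$ a nonnegative multiple of the outward normal. If $\chi(M)\ne0$, then $V$ has a zero. If $\chi(M)=0$, then $V|_{\partial M}$ extends to a continuous section without zeros.*

The boundary condition makes $-V$ linearly homotopic to the outward normal through nonvanishing fields, so this is the usual statement.

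## 3 General Results

Throughout this section $S$ is a regular subset of $\mathbb R^n$ and $0<\eta\le\eta_0:=1/(20(n+1))$.

**Lemma 3.1** *For each $x\in E$ there is a unit vector $e\in T(x)$ with $-e\in N(x)$.*

**Proof** Choose $w\in T(x)$ with $-w\notin T(x)$. Moreau's decomposition gives $-w=p+q$ with $p\in T(x)$ and $0\ne q\in N(x)$. Then $-q=w+p\in T(x)$, and we take $e=-q/|q|$. ■

An *$\eta$-patch* is a triple $(x,e,r)$, with $x,e$ as in Lemma 3.1 and $0<r\le\eta$, such that for all $y\in S\cap B(x,3r)$
$$\langle e,y-x\rangle\ge-\eta|y-x|\quad\text{and}\quad d(v,N(x))\le\eta\ \text{ for all unit }v\in N(y).\tag{1}$$
By Proposition 2.1(i), each $x\in E$ is the centre of an $\eta$-patch. For $y$ and $v$ as in (1) we have $\langle v,e\rangle\le\eta$. Therefore
$$d(e,T(y))=\max\{\langle v,e\rangle:v\in N(y),\ |v|\le1\}\le\eta.\tag{2}$$

A vector $g$ is *$\eta$-admissible at $y$* if $|g-e|\le5\eta$ for some $\eta$-patch $(x,e,r)$ with $y\in B(x,r)$. A vector is *$\eta$-positive at $y$* if it is a nonempty finite sum of positive multiples of such vectors. Both properties persist when $\eta$ increases. The next lemma rules out cancellation.

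**Lemma 3.2** *If $g$ is a convex combination of vectors that are $\eta$-admissible at $y$, then $|g|\ge1/(2\sqrt{n+1})$. If $w$ is $\eta$-positive at $y$, then $w\ne0$ and there is $x\in S\cap B(y,\eta)$ with*
$$d\big(-w/|w|,N(x)\big)\le12\sqrt{n+1}\,\eta .$$

**Proof** Write $g=\sum\lambda_ig_i$, with $g_i$ associated with the patch $(x_i,e_i,r_i)$. By Carathéodory's theorem we may assume that there are at most $n+1$ terms.

If $r_j\le r_i$, then $|x_j-x_i|<2r_i$. Since $-e_j\in N(x_j)$, (1) gives $d(-e_j,N(x_i))\le\eta$. As $e_i\in T(x_i)$, it follows that $\langle e_i,e_j\rangle\ge-\eta$. This last inequality is symmetric, so it holds for all $i,j$. Hence $e:=\sum\lambda_ie_i$ satisfies
$$|e|^2\ge\sum\lambda_i^2-\eta\ge\frac1{n+1}-\eta .$$
As $|g-e|\le5\eta$, the first assertion follows.

Let $x$ be the centre of a patch of largest radius. Convexity of $N(x)$ gives $d(-e,N(x))\le\eta$, so $d(-g,N(x))\le6\eta$. Dividing by $|g|$ proves the second assertion. ■

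By the *epigraphical case* we mean that $S$ is the epigraph of a continuous function and that the sheet considered is $\operatorname{int}S$. In that case $u$ denotes the upward unit vector.

**Lemma 3.3** *Let $\Omega$ be a sheet and let $Z\subset E$ be $\sigma$-compact. There are countably many compact sets $Z_1,Z_2,\dots$ with union $Z$, and $C^1$ functions $\beta_i\colon\Omega\to[0,\infty)$, such that*

(i) *$\beta_i(y)\to\infty$ when $y$ tends to a point of $Z_i$, and $\beta_i$ is bounded outside each neighbourhood of $Z_i$;*

(ii) *$\beta_i(y)=0$ if $d(y,Z_i)\ge\eta/i$;*

(iii) *$-\nabla\beta_i(y)$ is $\eta$-positive at $y$ whenever $\beta_i(y)>0$.*

*If $\Omega$ is open in $\mathbb R^n$, the $\beta_i$ are $C^\infty$. In the epigraphical case one may also require $\langle\nabla\beta_i,u\rangle<0$ wherever $\beta_i>0$.*

**Proof** Choose an $\eta$-patch $(x,e_x,r_x)$ at each $x\in Z$. Split $Z$ into countably many nonempty sets $D_i$, each contained in a compact subset of $Z$, so that for some $s=s_i>0$
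$$s<r_x\le2s,\qquad |x-x'|\le s/2,\qquad |e_x-e_{x'}|\le\eta\qquad(x,x'\in D_i).$$
Put $Z_i=\operatorname{cl}D_i$. Fix $i$ and one of the chosen patches $(x,e,r)$ with $x\in D_i$. Then $Z_i\subset B(x,r/2)$. By (1) and a passage to the limit,
$$\langle e,y-z\rangle\ge-2\eta|y-z|\qquad(z\in Z_i,\ y\in S,\ |y-z|<3s).\tag{3}$$
Define
$$q(w)=\langle e,w\rangle+3\eta|w|,\qquad \rho(y)=\min_{z\in Z_i}q(y-z).$$
The function $\rho-\langle e,\cdot\rangle$ is $3\eta$-Lipschitzian. By (3), on the compact set $\Sigma=S\cap\operatorname{cl}B(x,r)$ the function $\rho$ is nonnegative and vanishes exactly on $Z_i$.

For $j\ge1$ choose $\delta_j>0$ such that $y\in\Sigma$ and $\rho(y)\le3\delta_j$ imply $d(y,Z_i)<r/(4ij)$. Mollification gives a smooth function $\rho_j$ with
$$|\rho_j-\rho|<\delta_j\ \text{ on }\Sigma,\qquad |\nabla\rho_j-e|\le4\eta .\tag{4}$$
Take a smooth $\varphi_j\colon\mathbb R\to[0,\infty)$ that vanishes on $[2\delta_j,\infty)$, has negative derivative elsewhere, and satisfies $\varphi_j(\delta_j)=1$. Put $\beta_i=\sum_j\varphi_j\circ\rho_j$ on $\Omega\cap B(x,r)$, and $\beta_i=0$ on the rest of $\Omega$.

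The $j$-th term is bounded, exceeds $1$ near $Z_i$, and vanishes where $d(y,Z_i)\ge r/(4ij)$. This gives (i), (ii) and the stated smoothness. The gradient of $\rho_j|_\Omega$ at $y\in\Omega\cap B(x,r)$ is the projection of $\nabla\rho_j(y)$ on $T(y)$. By (2) and (4) it lies within $5\eta$ of $e$. This gives (iii).

In the epigraphical case $u\in T(x)$, so $\langle e,u\rangle\ge0$. Replace $q$ by
$$\tilde q(w)=\min_{t\ge0}q(w+tu).$$
This function is nondecreasing in the direction $u$, and $\tilde q-\langle e,\cdot\rangle$ is $3\eta$-Lipschitzian. A minimizing $t$ satisfies $|w+tu|\le|w|$. For $y\in\Sigma$ and $z\in Z_i$ we have $y+tu\in S$, so (3) gives $\tilde q(y-z)\ge\eta|y+tu-z|$. Since $z$ lies on the graph, the right side vanishes only if $y=z$.

Thus $\rho$ keeps the properties used above and is now nondecreasing in the direction $u$. Adding a small positive multiple of $\langle u,\cdot\rangle$ to its mollification gives (4) together with $\langle\nabla\rho_j,u\rangle>0$. ■

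We now combine these functions while letting $\eta$ tend to zero.

**Theorem 3.1** *Let $\Omega$ be a sheet of a regular set $S\subset\mathbb R^n$ and let $Z\subset E$ be $\sigma$-compact. There is a $C^1$ function $b\colon\Omega\to[0,\infty)$ such that*

(i) *$b(y)=0$ if $d(y,Z)\ge1$, and $\nabla b(y)\ne0$ if $b(y)>0$;*

(ii) *if $y_l\in\Omega$ and $y_l\to x\in Z$, then $b(y_l)\to\infty$ and every cluster point of $\nabla b(y_l)/|\nabla b(y_l)|$ belongs to $N(x)$.*

*If $\Omega$ is open in $\mathbb R^n$, then $b$ is $C^\infty$. In the epigraphical case one may also require $\langle\nabla b,u\rangle<0$ wherever $b>0$.*

**Proof** Apply Lemma 3.3 with $\eta_m=\eta_0/m$, $m\ge1$, to obtain functions $\beta_{m,i}$. Each point of $\Omega$ is at positive distance from $Z$, so this double family is locally finite on $\Omega$.

Let $O_m=\bigcup_i\{\beta_{m,i}>0\}$. This set contains the trace on $\Omega$ of a neighbourhood of $Z$. Hence $\beta_{m,i}$ is bounded on $\Omega\setminus O_{m+1}$. Choose $c_{m,i}>0$ with $c_{m,i}\beta_{m,i}\le2^{-i}$ there, and put $\gamma_m=\sum_ic_{m,i}\beta_{m,i}$. Take a smooth function $\theta$ with $\theta(0)=0$, $\theta'>0$ on $[0,2)$ and $\theta=1$ on $[2,\infty)$. Set
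$$b=\sum_m\theta\circ\gamma_m .$$

Suppose that $b(y)>0$, and let $m$ be the largest index with $\gamma_m(y)>0$. Then $y\notin O_{m+1}$, so $\gamma_m(y)\le1$ and $\theta'(\gamma_m(y))>0$. The gradient of each $\beta_{m,i}$ vanishes at its zeros. Hence $-\nabla b(y)$ is $\eta_0$-positive at $y$, and it is nonzero by Lemma 3.2. This proves (i) and the last two assertions.

Let $y_l\to x\in Z$ and fix $M$. For large $l$ we have $\gamma_m(y_l)>2$ for all $m\le M$. Then $b(y_l)\ge M$, and only indices $m>M$ contribute to $\nabla b(y_l)$. So $-\nabla b(y_l)$ is $\eta_M$-positive at $y_l$. As $M$ is arbitrary, Lemma 3.2 yields points $x_l\to x$ of $S$ with
$$d\big(\nabla b(y_l)/|\nabla b(y_l)|,N(x_l)\big)\to0.$$
Closedness of the graph of $N$ gives (ii). ■

## 4 Equilibria on Unbranched Sets

We first record the standard equivalence between three forms of the problem.

**Proposition 4.1** *For a compact regular set $S\subset\mathbb R^n$ the following assertions are equivalent:*

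(i) *every tangent field on $S$ has a zero;*

(ii) *$(\star)$ has a solution for every continuous $F\colon S\to\mathbb R^n$;*

(iii) *every upper semicontinuous map $\Phi\colon S\rightrightarrows\mathbb R^n$ with compact convex values, such that $\Phi(x)\cap T(x)\ne\varnothing$ for all $x$, has a zero.*

**Proof** If $F(x)\notin N(x)$ for all $x$, the map $x\mapsto\{v\in T(x):\langle F(x),v\rangle\ge1\}$ is lower semicontinuous with nonempty closed convex values. A continuous selection is a tangent field without zeros. So (i) implies (ii).

If $\Phi$ is as in (iii) and has no zero, separation and a partition of unity give a continuous $F$ with $\langle F(x),w\rangle>0$ for all $w\in\Phi(x)$. Then $F(x)\notin N(x)$ for all $x$. So (ii) implies (iii). Finally, (i) is a special case of (iii). ■

When these assertions hold, we say that $S$ has the *equilibrium property*.

**Proposition 4.2** *Let $\Omega$ be a sheet of a compact regular set $S\subset\mathbb R^n$, and suppose that $Z:=\operatorname{cl}\Omega\setminus\Omega$ is contained in $E$. Then $\Omega$ has finitely many components, each with the homotopy type of a compact manifold with boundary. If one of them has nonzero Euler characteristic, every tangent field on $S$ has a zero in $\operatorname{cl}\Omega$.*

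**Proof** The set $Z$ is compact. Let $b$ be given by Theorem 3.1. It is proper on $\Omega$ and has no positive critical value. So for $t>0$ the set $M_t=\{b\le t\}$ is a compact $C^1$ manifold with boundary, with outward normal $\nabla b/|\nabla b|$. A pseudo-gradient flow shows that $M_t$ is a deformation retract of $\Omega$. This proves the first assertion.

Let $V$ be a tangent field without zeros on $Z$. We claim that
$$\text{for large }t,\ V\text{ is nowhere on }\partial M_t\text{ a nonnegative multiple of }\nabla b.\tag{5}$$
Otherwise there are points $y_l\to x\in Z$ at which $V$ is such a multiple. Theorem 3.1(ii) then gives $V(x)\in N(x)\cap T(x)=\{0\}$, a contradiction. Theorem 2.1, applied to a component of $M_t$, finishes the proof. ■

For unbranched sets this sufficient condition is also necessary.

**Theorem 4.1** *Let $S\subset\mathbb R^n$ be compact, regular and unbranched. Then $S^\circ$ has finitely many components, each with the homotopy type of a compact manifold with boundary. The set $S$ has the equilibrium property if and only if one of these components has nonzero Euler characteristic.*

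**Proof** Proposition 4.2 applies to $\Omega=S^\circ$. It remains to construct a tangent field without zeros when all components have Euler characteristic zero.

Cover the compact set $E$ by finitely many balls $B(x_i,r_i)$ coming from $\eta_0$-patches $(x_i,e_i,r_i)$. Choose continuous functions $\lambda_i\ge0$ on $S$, vanishing outside $B(x_i,r_i)$, whose sum is at most $1$ and equals $1$ on $E$. Put $p=\sum\lambda_ie_i$. By (2), $d(p(y),T(y))\le\eta_0$ on $S$. Michael's theorem, applied to
$$y\mapsto\operatorname{cl}\big(T(y)\cap B(p(y),2\eta_0)\big),$$
gives a tangent field $V$ with $|V-p|\le2\eta_0$. By Lemma 3.2, $|p|>2\eta_0$ on $E$. Hence the zeros of $V$ form a compact subset of $S^\circ$.

For large $t$ these zeros lie in the interior of $M_t$, and (5) holds. Every component of $M_t$ has Euler characteristic zero. By Theorem 2.1 we can remove the zeros by changing $V$ on $M_t$ without changing it on $\partial M_t$. ■

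**Example 4.1** The horn $\{(s,t,r):s^2+t^2=r^4,\ 0\le r\le1\}$ is regular and unbranched. At its tip the contingent cone is a vertical half-line, and the limits of nearby normals are horizontal. The horn is a topological disc, but $S^\circ$ is an open annulus, so the equilibrium property fails. Counterexamples of this kind are known (compare [7] and [8, Section 4.4]).

In the other direction, let $S$ be a simple closed plane curve that is smooth except at one ordinary cusp. Then $\chi(S)=0$, but $S^\circ$ is an open arc, so the equilibrium property holds.

**Example 4.2** Let $S_1$ be the union of two externally tangent circles, and let $S_2=\{(s,t):t^2=s^4(1-s^2)\}$. Both are regular figure eights with empty edge. Orienting the circles oppositely gives a tangent field without zeros on $S_1$.

A tangent field without zeros on $S_2$ would orient the right loop. Its first coordinate would then have opposite signs near the two ends of that loop. This is incompatible with a nonzero horizontal value at the origin. So for branched sets the topology of the pair $(S,E)$ does not decide the equilibrium property.

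## 5 Regular Domains

We now show that a regular domain cannot branch. The proof uses Theorem 3.1 to produce a fibre bundle. It then adapts the argument of Borel and Serre [2] that Euclidean space has no nontrivial fibration with compact fibres. Cohomology has rational coefficients; see [4] for the Leray spectral sequence and the transfer.

**Proposition 5.1** *If $S\subset\mathbb R^n$ is a regular domain, then $E=\operatorname{bd}S$. In particular $S$ is unbranched and $S^\circ=\operatorname{int}S$.*

**Proof** Suppose that some boundary points have a linear tangent cone. Let $k$ be the largest dimension of these cones, and let $A$ be the set of boundary points whose tangent cone is a $k$-dimensional subspace. As $S$ has no isolated point, $k\ge1$.

*Step 1: $A$ is locally compact.* Let $x_0\in A$. Since $N$ has closed graph, $N(y)\cap T(x_0)=\{0\}$ for all $y\in S$ near $x_0$. If such a point $y$ is a limit of points of $A$, then $N(y)$ contains a subspace $H$ of dimension $n-k$. We have $\mathbb R^n=H\oplus T(x_0)$. For $v\in N(y)$, the component of $v$ in $T(x_0)$ also belongs to $N(y)$, so it is zero. Thus $N(y)=H$ and $y\in A$.

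*Step 2: a uniform estimate.* For $x\in A$ let $\pi_x$ be the orthogonal projection on $T(x)=K(S;x)$. There is $r_x>0$ with
$$|(I-\pi_x)(y-x)|\le|y-x|/4\qquad(y\in S\cap B(x,r_x)).$$
Split $A$ into countably many sets on each of which $r_x$ is bounded away from zero and the $\pi_x$ differ by at most $1/4$ in norm. By Baire's theorem, one of them is dense in a nonempty open subset of $A$. Take one of its points in that open subset as origin, and put $L=T(0)$ and $\pi=\pi_0$.

For a sufficiently small ball $B=\operatorname{cl}B(0,r)$, the set $A\cap B$ is compact and
$$|y-z|\le2|\pi(y-z)|\qquad(z\in A\cap B,\ y\in S\cap B),\tag{6}$$
$$|\pi v|\le|v|/4\qquad(y\in S\cap B,\ v\in N(y)).\tag{7}$$
By (7), a linear tangent cone at a point of $S\cap B$ has dimension at least $k$. So the $\sigma$-compact set $Z=(B\cap\operatorname{bd}S)\setminus A$ is contained in $E$.

Put
$$W=L\cap B(0,r/4),\qquad P=S\cap B\cap\pi^{-1}(W),\qquad Q=P\cap\operatorname{int}S.$$
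By (6) with $z=0$, the set $P$ is open in $S$. The map $\pi\colon P\to W$ is proper, so its image is closed in $W$. The image is also open. Indeed, for $p\in L$ close to a point of the image, $|\pi y-p|$ attains its minimum over $P$ at some $y$. Then $p-\pi y\in N(y)\cap L=\{0\}$. Hence $\pi(P)=W$.

The set $A'=\pi(A\cap P)$ is closed in $W$ and contains $0$. Put $U=W\setminus A'$. By (6), $\pi(Q)\subset U$. Since $Q$ is dense in $P$, the set $\pi(Q)$ is dense in $W$.

*Step 3: $\pi\colon Q\to U$ is a locally trivial bundle whose fibres are nonempty and have finite dimensional cohomology.* Let $b$ be given by Theorem 3.1 for $\operatorname{int}S$ and $Z$, and let $C\subset U$ be a closed cube. The set $P\cap\pi^{-1}(C)$ is compact, and its points outside $Q$ belong to $Z$. Thus $b$ is proper on $Q\cap\pi^{-1}(C)$. By Theorem 3.1(ii) and (7), there is $t>0$ such that $w:=(I-\pi)\nabla b$ does not vanish at the points of this set where $b\ge t$.

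Choose a smooth function $\zeta$ equal to $0$ on $(-\infty,t+1]$ and to $1$ on $[t+2,\infty)$. For $\ell\in L$ put
$$X_\ell=\ell-\zeta(b)\,\langle\nabla b,\ell\rangle\,\frac{w}{|w|^2}.$$
This smooth field projects to $\ell$ and preserves $b$ where $b\ge t+2$. So $b$ is bounded along its trajectories, which therefore exist as long as their projections stay in the interior of $C$. As in Ehresmann's theorem, composing the flows for the coordinate directions of $C$ trivializes $Q$ over the interior of $C$.

On each fibre, $b$ is proper and has no critical value above $t$. The fibre therefore has finite dimensional cohomology. Finally $\pi(Q)$ is a dense union of components of $U$, so $\pi(Q)=U$.

*Step 4: removing $A'$ does not change local cohomology.* Let $\tilde U$ be the space of components of the fibres. Then $Q\to\tilde U$ is a bundle with connected fibres, and $\tilde U\to U$ is a surjective covering with finite fibres.

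Fix $z\in A\cap P$, and let $G$ run through the open balls of $W$ centred at $\pi z$. Write $P_G$, $Q_G$ and $\tilde U_G$ for the parts lying over $G$. By (6), the $P_G$ form a base of neighbourhoods of $z$ in $S$. Since $S$ is a domain, for each $G$ there is a smaller $G'$ such that $Q_{G'}\to Q_G$ factors through a contractible set. Hence $\varinjlim H^*(Q_G)$ is $\mathbb Q$, concentrated in degree $0$.

For small $G_1$, the local systems on $\tilde U$ formed by the cohomology of the fibres therefore pull back to constant systems on $Q_{G_1}$. As the fibres are connected, these systems are constant on $\tilde U_{G_1}$, with values $H^j(F_0)$ for one such fibre $F_0$. Take the direct limit of the Leray spectral sequences of $Q_G\to\tilde U_G$ for $G\subset G_1$. We obtain
$$E_2^{i,j}=\Lambda^i\otimes H^j(F_0)\ \Longrightarrow\ \varinjlim H^{i+j}(Q_G),\qquad \Lambda^i:=\varinjlim H^i(\tilde U_G).$$
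Both factors are nonzero in degree $0$ and vanish in degrees above $n$. Let $i_0$ and $j_0$ be their largest nonzero degrees. No nonzero differential enters or leaves the position $(i_0,j_0)$. It follows that $i_0=j_0=0$ and $\Lambda^0=\mathbb Q$.

By the transfer, $H^*(G\setminus A')$ injects into $H^*(\tilde U_G)$. As $G\setminus A'$ is nonempty, we conclude that
$$\varinjlim H^0(G\setminus A')=\mathbb Q,\qquad \varinjlim H^i(G\setminus A')=0\quad(i>0).\tag{8}$$

*Step 5: contradiction.* We have proved (8) at each point of $A'$, and it is obvious at the points of $U$. The Leray spectral sequence of the inclusion $U\to W$ now shows that $H^*(O)\cong H^*(O\setminus A')$ for every open $O\subset W$. Taking $O=W$ and $O=W\setminus\{0\}$ gives
$$H^*(W)\cong H^*(U)\cong H^*(W\setminus\{0\}).$$
This is false for a ball of dimension $k\ge1$. ■

We can now prove the main theorem.

**Theorem 5.1** *Let $S\subset\mathbb R^n$ be a compact regular set that is a topological $n$-manifold with boundary.*

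(i) *$S$ has the equilibrium property if and only if one of its components has nonzero Euler characteristic. In particular, it has this property if it is homeomorphic to the closed $n$-ball.*

(ii) *There are compact $C^\infty$ domains $M_k$, increasing to $\operatorname{int}S$, such that each inclusion $M_k\to S$ is a homotopy equivalence and $\operatorname{gph}N(M_k;\cdot)\to\operatorname{gph}N(S;\cdot)$.*

**Proof** The inclusion $\operatorname{int}S\to S$ is a homotopy equivalence. So (i) follows from Proposition 5.1 and Theorem 4.1.

For (ii), take $M_k=\{b\le k\}$ as in the proof of Proposition 4.2, with $\Omega=\operatorname{int}S$. These sets converge to $S$. Their nonzero normals are the positive multiples of $\nabla b$ at points where $b=k$. Theorem 3.1(ii) shows that the upper limit of the graphs is contained in $\operatorname{gph}N(S;\cdot)$. Proposition 2.1(ii) shows that the lower limit contains it. ■

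The theorem covers sets that are not $\mathcal L$-retracts, even among semialgebraic ones.

**Example 5.1** Let $f(s,t)=|s^2-t^8|^{1/4}$. Near a zero other than the origin, $f$ is $|\sigma|^{1/4}$ for a smooth coordinate $\sigma$. So its epigraph is regular there, with normal cone $\mathbb R(\pm1,-4t^3,0)+\mathbb R_+(0,0,-1)$. Off the zero set, separating the cases $|s|\ge t^4/2$ and $|s|<t^4/2$ gives
$$|f_t|\le3|t|+8|t|^3|f_s| .$$
Thus all limits of normals at the origin lie in $\mathbb R\times\{0\}\times\mathbb R_-$. These are Fréchet normals, because the contingent cone lies in $\{0\}\times\mathbb R\times\mathbb R_+$. Hence $f$ is regular.

The set $S=\{(s,t,r):f(s,t)\le r\le1,\ |t|\le1/2\}$ is a topological $3$-ball. It is a transversal intersection of regular sets, so it is regular [19, Theorem 6.42]. The points $(\pm t^4,t,0)$ of $S$ are at distance $2t^4$. Any path joining them in $S$ crosses the plane $s=0$, where $f(0,t')=t'^2$, so its diameter is at least of order $t^2$. An $\mathcal L$-retraction would map the segment between them to a path of diameter $O(t^4)$. So none exists.

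Moreover, the nearest points of $S$ to $(0,t,0)$ come in symmetric pairs, in almost opposite directions. Hence the distance function has Clarke subgradients at $(0,t,0)$ that tend to zero with $t$.

## 6 Continuous Regular Functions

For continuous functions on $\mathbb R^n$, regularity is equivalent to an approximation property. No directional Lipschitz condition is needed.

**Theorem 6.1** *For a continuous function $f\colon\mathbb R^n\to\mathbb R$ the following assertions are equivalent:*

(i) *$f$ is regular;*

(ii) *there are $C^\infty$ functions $f_k$ converging locally uniformly to $f$ such that, whenever $x_k\to x$, every cluster point of*
$$\frac{(\nabla f_k(x_k),-1)}{\sqrt{1+|\nabla f_k(x_k)|^2}}$$
*belongs to $N^F(\operatorname{epi}f;(x,f(x)))$.*

*Every sequence as in* (ii) *satisfies $(\star\star)$.*

**Proof** Assume (i). The epigraph is a regular domain in $\mathbb R^{n+1}$, so by Proposition 5.1 its edge is the graph $Z$ of $f$. Let $b$ be given by the epigraphical case of Theorem 3.1.

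For fixed $x$, the function $b(x,\cdot)$ tends to $\infty$ at $f(x)$, vanishes for large arguments, and has negative derivative wherever it is positive. So the equation $b(x,f_k(x))=k$ defines a function $f_k$, which is $C^\infty$ by the implicit function theorem. The $f_k$ decrease to $f$, locally uniformly by Dini's theorem. The unit vector in (ii) is $\nabla b/|\nabla b|$ at $(x_k,f_k(x_k))$. Theorem 3.1(ii) therefore gives (ii).

Assume (ii). Then $\operatorname{epi}f_k\to\operatorname{epi}f$. Let $(z,v)$, with $v\ne0$, lie in the closure of $\operatorname{gph}N^F(\operatorname{epi}f;\cdot)$. By Proposition 2.1(ii), it is a limit of pairs
$$\big((x_k,f_k(x_k)),\ \lambda_k(\nabla f_k(x_k),-1)\big),\qquad\lambda_k>0 .\tag{9}$$
By (ii), $v\in N^F(\operatorname{epi}f;z)$. So the graph is closed, and Proposition 2.1(i) gives (i).

Finally, (ii) shows that the upper limit of $\operatorname{gph}\nabla f_k$ is contained in $\operatorname{gph}\partial^Hf$. Applying (9) to $v=(x^*,-1)$ with $x^*\in\partial^Hf(x)$ shows that the lower limit contains it. ■

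**Corollary 6.1** *Let $f\colon\mathbb R^n\to\mathbb R$ be continuous and regular, and let $C\subset\mathbb R^n$ be nonempty, compact and convex. Assume that*
$$\partial^\infty f(x)\cap\big(-N(C;x)\big)=\{0\}\quad\text{for all }x\in C.$$
*Then for every continuous $F\colon C\to\mathbb R^n$ there is $x\in C$ with $F(x)\in\partial^Hf(x)+N(C;x)$.*

**Proof** Take $f_k$ as in Theorem 6.1. By Brouwer's theorem, the map $x\mapsto\operatorname{proj}_C(x+F(x)-\nabla f_k(x))$ has a fixed point $x_k$. Thus
$$F(x_k)-\nabla f_k(x_k)\in N(C;x_k).$$
Pass to a subsequence with $x_k\to x$. If $|\nabla f_k(x_k)|\to\infty$ along a further subsequence, a cluster point of the normalized gradients is a unit vector in $\partial^\infty f(x)\cap(-N(C;x))$. This is excluded. So the gradients are bounded, and $(\star\star)$ allows us to pass to the limit. ■

**Remark 6.1** The qualification condition holds automatically at interior points of $C$ and at points near which $f$ is Lipschitzian. Neither hypothesis on $f$ can be dropped, even with $\partial^Cf$ in place of $\partial^Hf$.

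For regularity, take $f(x)=-|x|^{1/2}$ on $\mathbb R^2$, the unit disc $C$, and $F(x_1,x_2)=(-x_2,x_1)$. Then $\partial^Cf(0)=\varnothing$, while $\partial^Cf(x)+N(C;x)\subset\mathbb Rx$ for $x\ne0$. So there is no solution.

For continuity, take the indicator function of the horn in Example 4.1, which is lower semicontinuous with regular epigraph. Let $C$ be a ball containing the horn in its interior, and let $F$ be a continuous extension of a tangent field without zeros. Again there is no solution.
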